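# The Exact Cost of Count-Based Step Sizes in Linear Networked Stochastic Approximation with I.I.D. Polling

Claude

*Autonomous unpublished manuscript*

***Abstract*—Sampling bias in a networked stochastic approximation can be removed by letting the step size on a link depend on how often that link has been polled. We determine how accurate this method can be made when the drifts are affine, the links are polled independently with fixed probabilities, and the noise is i.i.d. and nondegenerate. We allow any matrix gain that is a function of time and of the past polling counts of all links, provided the iterates converge almost surely and with mean square error $O(1/n)$ whatever the constant terms of the drifts. For almost every vector of polling probabilities, no such scheme is asymptotically more accurate, in a natural quadratic norm, than inverse probability weighting. Harmonic local clocks with a fixed matrix gain attain this bound. We also find the optimum when the probabilities are known. For a scalar iterate, its standard deviation is exactly midway between that of inverse probability weighting and that obtained by storing a sample mean for each link. Both optima can exceed the latter by an arbitrarily large factor.**

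## I. Introduction

When processors poll their neighbors at unequal rates, a stochastic approximation overweights the neighbors that are polled often. Dwivedi and Borkar [3], building on [1], correct this by running the step-size schedule of each link on that link's own count of polls. They also tune the schedule for speed, and mention explicit compensation by relative frequencies as an alternative. We ask how much all such modifications can gain.

Later work on local clocks gives stability and shadowing theorems [15], and finite-time upper bounds together with an interpretation as importance sampling [2]. Related reweighting schemes are analyzed for federated learning in [11], [12]. These results do not identify the best count-based scheme. There is reason to hope for an efficient one, since the counts are sufficient for the polling probabilities, and offline weighting by estimated probabilities can beat weighting by the true ones [5].

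We show that this hope fails, already for affine drifts and i.i.d. polling. Take a scalar iterate. Let $V_0/n$ be the asymptotic variance obtained by storing one sample mean per link, and let $V_1/n$ be that of weighting by the true inverse probabilities [6]. Among count-based schemes that are regular in the sense of Section II, the best coefficient of $1/n$ in the mean square error is

$$V_1\ \text{ for unknown probabilities},\qquad \Big(\frac{\sqrt{V_0}+\sqrt{V_1}}{2}\Big)^2\ \text{ for known probabilities}.$$

The first statement allows a null set of exceptional probabilities. Both extend to vector iterates in suitable quadratic norms. The gains need not be monotone, smooth or positive. Statistical lower bounds cannot give these results, because $V_0$ is attainable from the same data.

Section II sets up the model and computes the error of a family of schemes. Section III proves the matching lower bounds. Section IV works out an example. Sections V and VI contain remarks and open questions.

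## II. Step Sizes Based on Counts

There are $d$ nodes and $m$ links, each link being polled by one node. Let $B_{ie}=1$ if node $i$ polls link $e$, and $B_{ie}=0$ otherwise. Link $e$ carries the drift $h_e(x)=(b-Hx)_e$, where $b\in\mathbb R^m$ and $H$ is $m\times d$. We seek the point $x^*$ at which the drifts of each node sum to zero. Assume that $BH$ is invertible, and put

$$D:=(BH)^{-1}B,\qquad x^*=Db,\qquad r:=b-Hx^*.$$

Then $DH=I$ and $Dr=0$. The residual $r$ need not vanish. This is the effect of having several clocks within one component, the feature introduced in [3].

Starting from a deterministic $x_0$, the iteration is

$$x_n=x_{n-1}+G_n\Xi_n\,(b-Hx_{n-1}+M_n),\qquad n\ge1. \tag{1}$$

Our hypotheses are as follows.

- $\Xi_n=\mathrm{diag}(\xi_n)$, where the polling indicators $\xi_{n,e}$ are independent Bernoulli variables with means $p_e\in(0,1)$. We write $P=\mathrm{diag}(p)$ and $\nu_n=\sum_{k=1}^n\xi_k$.
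- $\{M_n\}$ is i.i.d., centered and independent of the polling. Its covariance $\Sigma$ has positive diagonal, and $D\Sigma D^T\succ0$. This allows independent noise on each link, or independent noise at each node shared by its links, as in [3].
- $G_n=G(n,\nu_{n-1})$ for an arbitrary function $G$ with values in $\mathbb R^{d\times m}$. We call $G$ a *count rule*.

The scheme of [3] with schedule $a(\cdot)$ is the count rule $G_n=B\,\mathrm{diag}\big(a(\nu_{n-1,e}+1)\big)$. Link-dependent schedules and compensation by empirical frequencies are also count rules.

Write $\mathbb P_p$ for the law of the process and $\|\cdot\|$ for the Frobenius norm. With $y_n:=x_n-x^*$ and $\Gamma_n:=G_n\Xi_n$,

$$y_n=(I-\Gamma_nH)y_{n-1}+\Gamma_n(r+M_n). \tag{2}$$

A count rule is *regular at $p$* if, for every $b$, we have $y_n\to0$ $\mathbb P_p$-a.s. and $\mathbb E_p|y_n|^2=O(1/n)$.

**Remark 1** The error $y_n$ is affine in $b$. Hence the set of $b$ with these two properties is empty or an affine subspace. If a rule is not regular at $p$, then for almost every $b$ it either fails to converge a.s. to $x^*$ or has $\limsup_n n\mathbb E_p|y_n|^2=\infty$.

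The coefficient $R_n$ of $b$ in $x_n$ depends only on the polling, and satisfies

$$R_n=R_{n-1}+\Gamma_n(I-HR_{n-1}),\qquad R_0=0. \tag{3}$$

The coefficient of $b$ in $y_n$ is $R_n-D$. Thus regularity gives $R_n\to D$ a.s. and $\mathbb E_p\|R_n-D\|^2=O(1/n)$.

Define the observation noise and the sampling noise by

$$U_n:=DP^{-1}\Xi_nM_n,\qquad U'_n:=DP^{-1}\Xi_nr=DP^{-1}\mathrm{diag}(r)(\xi_n-p). \tag{4}$$

They are centered and uncorrelated. Let $V_0$ and $\Delta$ be their respective covariances, and let $V_1:=V_0+\Delta$. Note that $V_0\succeq D\Sigma D^T\succ0$. Estimating each $b_e$ by its own sample mean and applying $D$ gives asymptotic covariance $V_0/n$.

For $\theta\in[0,1]$ and a $d\times d$ matrix $A$, consider the count rule

$$G_n=AD\,\mathrm{diag}\Big((\nu_{n-1,e}+1)^{-\theta}\,(np_e)^{\theta-1}\Big). \tag{5}$$

For $\theta=0$ this is inverse probability weighting. For $\theta=1$ it does not involve $p$, and $A=cBH$ gives the scheme of [3] with $a(k)=c/k$.

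**Theorem 1** If all eigenvalues of $A$ have real part greater than $1/2$, then (5) is regular at $p$. Moreover, $n\mathbb E_p[y_ny_n^T]$ converges to the unique solution $V$ of

$$AV+VA^T-V=AV_1A^T-\theta(1-\theta)(A\Delta+\Delta A^T). \tag{6}$$

**Proof** The diagonal entries in (5) are at most $1/(\nu_{n-1,e}+1)+1/(np_e)$. So $G_n$ is bounded, and $\sum_{k\le n}\|\Gamma_k\|\le C(1+\log n)$ on every polling path. By (2), the second moment of $y_n$ given the polling is bounded by a fixed polynomial in $n$.

Put $\hat p_n=(\nu_{n-1}+\mathbf 1)/n$. By Hoeffding's inequality, the probability that $|\hat p_n-p|>n^{-2/5}$ decays faster than any power of $n$. This event is therefore negligible in the $L^2$ estimates below. Outside it,

$$G_n=\tfrac1n ADP^{-1}\big[I-\theta P^{-1}\mathrm{diag}(\hat p_n-p)+O(n^{-4/5})\big].$$

Let $u_n=n^{-1}\sum_{k\le n}U'_k$ and $u_0=0$. Using $Dr=0$ and $DH=I$, we get

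$$y_n=y_{n-1}+\tfrac1nA(-y_{n-1}-\theta u_{n-1}+U_n+U'_n)+\tfrac1n(f_n+g_n). \tag{7}$$

Here $f_n$ is predictable, $g_n$ is a martingale difference, and

$$\|f_n\|_{L^2}\le C\big(n^{-4/5}+n^{-2/5}\|y_{n-1}\|_{L^2}\big),\qquad \|g_n\|_{L^2}\le C\big(n^{-2/5}+\|y_{n-1}\|_{L^2}\big).$$

Compare $X_n=(y_n,u_n)$ with the solution of the linear recursion

$$X^0_n=\Big(I-\frac{\mathbf A}n\Big)X^0_{n-1}+\frac{\omega_n}n,\qquad \mathbf A=\begin{pmatrix}A&\theta A\\0&I\end{pmatrix},\quad \omega_n=\begin{pmatrix}A(U_n+U_n')\\U'_n\end{pmatrix},$$

started at $X_0$. In a suitable Euclidean norm, $I-\mathbf A/n$ contracts by a factor $1-\kappa/n$ for large $n$, with $\kappa>1/2$. Hence $\mathbf V_n:=n\mathbb E_p[X_n^0X_n^{0T}]$ is bounded, and

$$\mathbf V_n=\mathbf V_{n-1}+\tfrac1n\big(\mathrm{Cov}(\omega_1)+\mathbf V_{n-1}-\mathbf A\mathbf V_{n-1}-\mathbf V_{n-1}\mathbf A^T\big)+O(n^{-2}).$$

This stable recursion converges to the solution of $\mathbf A\mathbf V+\mathbf V\mathbf A^T-\mathbf V=\mathrm{Cov}(\omega_1)$. The lower right block of $\mathbf V$ is $\Delta$. Its upper right block is then $(1-\theta)\Delta$, and its upper left block solves (6).

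Let $e_n$ be the mean square of $X_n-X_n^0$ in the same norm, and fix $\kappa'\in(1/2,\kappa)$. The bounds on $f_n,g_n$ and Young's inequality give, for large $n$,

$$e_n\le(1-2\kappa'/n)e_{n-1}+Cn^{-13/5}.$$

So $e_n=o(1/n)$, which proves the covariance limit.

Finally, the predictable increments in (7) have $L^1$ norm $O(n^{-3/2})$, and the martingale increments have variance $O(n^{-2})$. Thus $y_n$ converges a.s., necessarily to $0$. □

In particular, harmonic local clocks and inverse probability weighting have the same limiting covariance. For $A=I$ it equals $V_1$.

## III. The Limits of Counting

For $W\succ0$ define the risk

$$\mathcal R(W):=\limsup_{N\to\infty}\frac1{\log N}\sum_{n=1}^N\mathbb E_p[y_n^TWy_n]. \tag{8}$$

It is at most $\limsup_n n\mathbb E_p[y_n^TWy_n]$, and it equals $\mathrm{tr}(WV)$ in Theorem 1. A lower bound on $\mathcal R$ cannot be explained by a few bad instants.

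**Theorem 2 (unknown probabilities)** Under the hypotheses of Section II, fix any count rule. For Lebesgue almost every $p$ at which it is regular,

$$\mathcal R(V_1^{-1})\ge d\qquad\text{for every } b.$$

The rule (5) with $\theta=1$ and $A=I$ is regular at every $p$ and gives equality for all $p$ and $b$.

For the next result, diagonalize simultaneously: $V_1=LL^T$ and $V_0=L\Lambda^2L^T$, with $\Lambda$ diagonal and $0\prec\Lambda\preceq I$. Put $\Theta:=(I+\Lambda)/2$.

**Theorem 3 (known probabilities)** Under the hypotheses of Section II, fix any $p$ and $b$. Every count rule that is regular at $p$, even one tuned to this $p$ and $b$, satisfies

$$\mathcal R\big((L\Theta L^T)^{-1}\big)\ge\mathrm{tr}\,\Theta .$$

The rule (5) with $\theta=1/2$ and $A=L\Theta L^{-1}$ gives equality, with limiting covariance $L\Theta^2L^T$. In particular, for $d=1$ the least value of $\mathcal R(1)$ is $(\sqrt{V_0}+\sqrt{V_1})^2/4$.

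The idea is as follows. When $p$ is unknown, the predictions of $\xi_n$ from $\nu_{n-1}$ and from $\nu_n$ nearly agree. The sampling noise is then nearly uncorrelated with every function of either count vector, so it must enter the covariance of $x_n$ given the counts. We follow the log-determinant of this covariance.

**Lemma 1** If a count rule is regular at $p$, then $\mathbb P_p$-a.s., $G_n\to0$ and $\mathrm{Cov}(x_n\mid\nu_n)\succ0$ for all large $n$.

**Proof** Fix a link $e$. Its noise is centered and nonconstant, so for some $\kappa>0$ both $\{M_{n,e}\ge\kappa\}$ and $\{M_{n,e}\le-\kappa\}$ have positive probability. Consider the event that only $e$ is polled at time $n$ and $|h_e(x_{n-1})+M_{n,e}|\ge\kappa$. Its probability given the past is bounded below. On it, $|x_n-x_{n-1}|$ is at least $\kappa$ times the norm of column $e$ of $G_n$. That column is predictable and $x_n$ converges, so by the conditional Borel–Cantelli lemma the column tends to zero.

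Given the polling, $x_n$ is a constant plus $\sum_{k\le n}C_{k,n}(b+M_k)$, where $\sum_kC_{k,n}=R_n$. Its conditional covariance is

$$\sum_kC_{k,n}\Sigma C_{k,n}^T\succeq n^{-1}R_n\Sigma R_n^T .$$

This is eventually positive definite, because $R_n\to D$. Finally, $\mathrm{Cov}(x_n\mid\nu_n)$ dominates the average of these covariances over the finitely many polling paths ending at $\nu_n$, one of which is the realized path. □

Now fix $b$ and $\bar p\in(0,1)^m$, write $\bar P=\mathrm{diag}(\bar p)$, and evaluate $V_0,\Delta$ at $\bar p$. Choose $d\times d$ matrices $\alpha,\beta$ and define $W$ so that

$$\alpha V_0+\beta\Delta=I,\qquad W:=\alpha V_0\alpha^T+\beta\Delta\beta^T\succ0. \tag{9}$$

For small $\epsilon>0$ we treat two settings together.

- **(U)** $S$ is a Borel set of positive measure within distance $\epsilon$ of $\bar p$, and $\chi:=0$.
- **(K)** $S=\{\bar p\}$, and $\chi:=\mathrm{tr}(W^{-1}\beta\Delta\beta^T)$.

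Let $\mathbb P_S$ be the average of $\mathbb P_p$ over $p$ uniform in $S$.

**Lemma 2** Suppose that the rule is regular at every $p\in S$, and that

$$\mathbb E_p\big[|y_n|^2+\|R_n-D\|^2\big]\le K/n\qquad(p\in S,\ n\ge1). \tag{10}$$

There are $\epsilon_0>0$ and $C$, independent of $\epsilon$ and $S$, such that for $\epsilon\le\epsilon_0$,

$$\liminf_{N\to\infty}\frac1{\log N}\sum_{n\le N}\mathbb E_S[y_n^TWy_n]\ \ge\ d-\chi-C\epsilon.$$

**Proof** Constants $c,C$ depend only on the model and on $b,\bar p,\alpha,\beta,K$. Terms written $O(1)$ or $o(\log N)$ may also depend on the rule, $\epsilon$ and $S$. We take $\epsilon_0\le1/2$ so small that the closed ball of radius $3\epsilon_0$ about $\bar p$ lies in $(0,1)^m$.

*Step 1: A change of measure.* In (U), let $\mathbb P_*$ be the average of $\mathbb P_p$ over the whole unit cube, and put $q_n=(\nu_{n-1}+\mathbf 1)/(n+1)$. In (K), let $\mathbb P_*=\mathbb P_{\bar p}$ and $q_n=\bar p$. Write $\mathrm{Ber}(q)$ for the product Bernoulli law with mean $q$.

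Under $\mathbb P_*$, the counts form a Markov chain. The law of $\xi_n$ given $\nu_{n-1}$ is $\mathrm{Ber}(q_n)$; in (U) this is Laplace's rule of succession. By exchangeability, its law given $\nu_n$ is $\mathrm{Ber}(\nu_n/n)$. The law of $x_n$ given $\nu_n$ does not depend on $p$.

By Lemma 1, the strong law and Egorov's theorem, there are deterministic $\eta_n\to0$ such that, for all large $n_0$, the event

$$\Omega=\{\mathrm{Cov}(x_{n_0}\mid\nu_{n_0})\succ0\}\cap\bigcap_{n\ge n_0}\big\{\|G_{n+1}\|\le\eta_{n+1},\ |\nu_n/n-\bar p|\le2\epsilon\big\}$$

has $\mathbb P_S(\Omega)\ge1-\epsilon$. Choose $n_0$ so that also, for $n>n_0$, we have $\eta_n(1+\|H\|)\le1/2$ and, on $\Omega$, $|q_n-\bar p|\le3\epsilon$.

Let $Q=\mathbb P_S(\cdot\mid\Omega)$. From now on, $E$ denotes expectation under $Q$, and sums run over $n_0<n\le N$. Nonnegative variables satisfy $Ef\le(1-\epsilon)^{-1}\mathbb E_Sf$, so (10) holds under $Q$ with $2K$ in place of $K$.

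We have $Q=\mathbb P_*(\cdot\mid\Omega')$, where $\Omega'=\Omega\cap\{\lim\nu_n/n\in S\}$ has positive probability. For each $n$, the indicator of $\Omega'$ is a function of $(\nu_k)_{k\le n}$ times a function of $(\nu_k)_{k\ge n}$. Therefore the counts remain a Markov chain under $Q$. The noise keeps its law and remains independent of them. Since $\Omega'$ involves only $(\nu_k)_{k\ge n_0}$, the law of $x_{n_0}$ given $\nu_{n_0}$ is unchanged.

Let $\delta_n$ be the total variation distance from $\mathrm{Ber}(q_n)$ to the $Q$-law of $\xi_n$ given $\nu_{n-1}$. Let $\delta'_n$ be the distance from $\mathrm{Ber}(\nu_n/n)$ to the $Q$-law of $\xi_n$ given $\nu_n$. The relative entropy of $Q$ with respect to $\mathbb P_*$ is $-\log\mathbb P_*(\Omega')<\infty$. Apply the chain rule for relative entropy to $(\nu_0,\dots,\nu_N)$, once forwards and once backwards. Pinsker's inequality then gives

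$$\sum E[\delta_n^2+\delta_n'^2]=O(1). \tag{11}$$

*Step 2: A determinant inequality.* Put

$$\mu_n=E[y_n\mid\nu_n],\qquad z_n=y_n-\mu_n,\qquad \Pi_n=E[z_nz_n^T\mid\nu_n],\qquad F_n=I-\Gamma_nH.$$

By (2), $z_n=F_nz_{n-1}+w_n$, where

$$w_n=\Gamma_n(r+M_n)-\Gamma_nH\mu_{n-1}+\mu_{n-1}-\mu_n. \tag{12}$$

The variables $F_n,w_n,\nu_n$ are functions of $(\nu_{n-1},\xi_n,M_n)$. Given this triple, $z_{n-1}$ has mean zero and covariance $\Pi_{n-1}$, by the Markov property. Hence

$$\Pi_n=E\big[F_n\Pi_{n-1}F_n^T+w_nw_n^T\mid\nu_n\big].$$

Since $\|\Gamma_nH\|\le1/2$, the matrix $F_n$ is invertible, and $\Pi_n\succ0$ for $n\ge n_0$ by induction. As $\nu_n$ takes finitely many values, $\ell_n:=E\log\det\Pi_n$ is finite.

Multiply the last display by $\Pi_n^{-1}$ and take the trace and the expectation. Use $\mathrm{tr}X\ge d+\log\det X$, which holds when $X$ has positive eigenvalues. This yields

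$$\ell_n-\ell_{n-1}\ge2E\log\det F_n+E[w_n^T\Pi_n^{-1}w_n].$$

We have $\log\det F_n\ge-\mathrm{tr}(\Gamma_nH)-C\|G_n\|^2$, and $w^T\Pi^{-1}w\ge2w^Ts-s^T\Pi s$ for every $s$. Also, by Jensen's inequality,

$$\ell_N\le d\log(E|y_N|^2/d)\le-d\log N+O(1).$$

Summing over $n$, we obtain for *any* square-integrable random vectors $s_n$

$$d\log N\le\sum E\big[s_n^T\Pi_ns_n+2\,\mathrm{tr}(\Gamma_nH)-2w_n^Ts_n+C\|G_n\|^2\big]+O(1). \tag{13}$$

*Step 3: The size of the gains.* First take $s_n=\lambda\Gamma_nM_n/\|G_n\|$ for a constant $\lambda>0$, with $s_n=0$ if $G_n=0$. Then $E[s_n^T\Pi_ns_n]\le C\lambda^2/n$.

If $\xi$ has law $\mathrm{Ber}(q_n)$, the mean of $\mathrm{diag}(\xi)\Sigma\,\mathrm{diag}(\xi)$ dominates $\mathrm{diag}(q_{n,e}(1-q_{n,e})\Sigma_{ee})\succeq2cI$. Therefore

$$E\big[|\Gamma_nM_n|^2\mid\nu_{n-1}\big]\ge(2c-C\delta_n)\|G_n\|^2\ge(c-C'\delta_n^2)\|G_n\|^2.$$

Since $w_n-\Gamma_nM_n$ depends only on the polling and $\|G_n\|\le1$, it follows that

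$$E[w_n^Ts_n]\ge\lambda\big(cE\|G_n\|-C'E\delta_n^2\big).$$

The remaining two terms in the summand of (13) total at most $C\|G_n\|$. Choose $\lambda$ with $2\lambda c\ge C+1$ and use (11). We get

$$\sum E\|G_n\|\le C\log N+O(1),\qquad \sum E\|G_n\|^2=o(\log N). \tag{14}$$

The second estimate follows from the first because $\|G_n\|\le\eta_n\to0$. By (10), (11), (14) and Cauchy–Schwarz,

$$\sum E\Big[\big(\|G_n\|+\delta_n+\delta_n'\big)\big(\|G_n\|+|\mu_{n-1}|+|\mu_n|+\|R_{n-1}-D\|\big)\Big]=o(\log N). \tag{15}$$

Write $a_n\simeq a'_n$ if $|\sum(a_n-a_n')|\le C\epsilon\log N+o(\log N)$. Each use of $\simeq$ below rests on (14) and (15).

*Step 4: Eliminating the gains.* Put $\Phi=\beta D\bar P^{-1}\mathrm{diag}(r)$ and $t_n=\nu_n/n-q_n$. Now take

$$s_n=\alpha D\bar P^{-1}\Xi_nM_n+\Phi(\xi_n-q_n).$$

We claim that

$$E[w_n^Ts_n]\simeq E\,\mathrm{tr}(\Gamma_nH)-E[\mu_n^T\Phi t_n]. \tag{16}$$

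Consider the first term of (12). Define

$$Z=\mathbb E_{\bar p}\big[\Xi_1(r+M_1)(\alpha U_1+\beta U_1')^T\big],$$

with $U_1,U_1'$ formed at $\bar p$. Given $\nu_{n-1}$, the $Q$-means of $\Xi_n(r+M_n)s_n^T$ and $\Xi_n$ are within $C(\epsilon+\delta_n)$ of $Z$ and $\bar P$ respectively. Consequently

$$E\big[(\Gamma_n(r+M_n))^Ts_n\big]\simeq E\,\mathrm{tr}(G_nZ)\simeq E\,\mathrm{tr}(\Gamma_n\bar P^{-1}Z).$$

By (4) and (9), $D\bar P^{-1}Z=V_0\alpha^T+\Delta\beta^T=I$. Thus $T:=\bar P^{-1}Z-H$ satisfies $DT=0$, and (3) gives

$$\Gamma_nT=(R_n-R_{n-1})T+\Gamma_nH(R_{n-1}-D)T.$$

The expectations of the first term telescope to $O(1)$, and the second term is covered by (15). So $E\,\mathrm{tr}(\Gamma_nT)\simeq0$, and the first term of (12) contributes $E\,\mathrm{tr}(\Gamma_nH)$.

The other three terms of (12) depend only on the polling, so they are uncorrelated with the part of $s_n$ involving $M_n$. They satisfy

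$$\begin{aligned}
\big|E[(\Gamma_nH\mu_{n-1})^Ts_n]\big|&\le CE\big[\|G_n\||\mu_{n-1}|\big],\\
\big|E[\mu_{n-1}^Ts_n]\big|&\le CE\big[\delta_n|\mu_{n-1}|\big],\\
\big|E[\mu_n^Ts_n]-E[\mu_n^T\Phi t_n]\big|=\big|E[\mu_n^T\Phi(\xi_n-\nu_n/n)]\big|&\le CE\big[\delta'_n|\mu_n|\big].
\end{aligned}$$

For the second line we conditioned on $\nu_{n-1}$, and for the third on $\nu_n$. Together with (15), this proves (16).

*Step 5: Conclusion.* Let $\tilde s_n=s_nI\{\delta'_n\le\epsilon\}$. Replacing $s_n$ by $\tilde s_n$ changes $E[w_n^Ts_n]$ by at most

$$C\epsilon^{-1}E\big[\delta_n'(\|G_n\|+|\mu_{n-1}|+|\mu_n|)\big].$$

So (16) also holds for $\tilde s_n$, by (15).

On $\{\delta_n'\le\epsilon\}$, the law of $\xi_n$ given $\nu_n$ is within $C\epsilon$ of $\mathrm{Ber}(\bar p)$. Since also $|q_n-\bar p|\le3\epsilon$, we have $E[\tilde s_n\tilde s_n^T\mid\nu_n]\preceq W+C\epsilon I$. Hence

$$E[\tilde s_n^T\Pi_n\tilde s_n]\le E\,\mathrm{tr}(W\Pi_n)+C\epsilon/n.$$

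Insert $\tilde s_n$ in (13). The terms $\mathrm{tr}(\Gamma_nH)$ cancel, leaving

$$\begin{aligned}
(d-C\epsilon)\log N&\le\sum E\big[\mathrm{tr}(W\Pi_n)+2\mu_n^T\Phi t_n\big]+o(\log N)\\
&\le\sum E\big[y_n^TWy_n+t_n^T\Phi^TW^{-1}\Phi t_n\big]+o(\log N).
\end{aligned}$$

The second line uses $2\mu^Tv\le\mu^TW\mu+v^TW^{-1}v$. Its summands are nonnegative, so we may replace $E$ by $(1-\epsilon)^{-1}\mathbb E_S$.

In (U), every coordinate of $t_n$ is at most $1/(n+1)$ in absolute value, so the term in $t_n$ is summable. In (K), $\Phi t_n$ is centered with covariance $\beta\Delta\beta^T/n$, so that term has mean $\chi/n$. The lemma follows. □

**Proof of Theorem 2** First fix $b$. Regularity can be checked on $m+1$ affinely independent offsets, so the sets of $p$ below are Borel.

Suppose that the rule is regular and $\mathcal R(V_1^{-1})<d$ on a set of positive measure. By countable additivity, there are $\gamma>0$, $K$, $N_1$ and a set $S_0$ of positive measure on which the rule is regular, (10) holds, and

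$$\sum_{n\le N}\mathbb E_p\big[y_n^TV_1(p)^{-1}y_n\big]\le(d-\gamma)\log N\qquad(N\ge N_1).$$

Let $\bar p\in S_0$ be a density point, and let $S$ be the part of $S_0$ within distance $\epsilon$ of $\bar p$. Apply Lemma 2 in setting (U) with $\alpha=\beta=W=V_1(\bar p)^{-1}$. On $S$ we have $\|V_1(p)^{-1}-W\|\le C\epsilon$. Using (10), we get $d-C\epsilon\le d-\gamma+C\epsilon$, which is false for small $\epsilon$.

Discard the union of the exceptional null sets over rational $b$. At a regular $p$, the matrix $\mathbb E_p[y_ny_n^T]$ is quadratic in $b$ with coefficients $O(1/n)$. So $\mathcal R(V_1^{-1})$ is continuous in $b$, and the bound extends to all $b$. Theorem 1 gives the case of equality. □

**Proof of Theorem 3** Apply Lemma 2 in setting (K) with $\bar p=p$ and

$$\alpha=L^{-T}\Lambda^{-1}L^{-1},\qquad \beta=L^{-T}(I+\Lambda)^{-1}L^{-1}.$$

Since $\Delta=L(I-\Lambda^2)L^T$, condition (9) holds, with

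$$W=L^{-T}\big[I+(I-\Lambda)(I+\Lambda)^{-1}\big]L^{-1}=(L\Theta L^T)^{-1},\qquad \chi=\tfrac12\mathrm{tr}(I-\Lambda)=d-\mathrm{tr}\,\Theta.$$

Letting $\epsilon\downarrow0$ gives the lower bound.

The eigenvalues of $A=L\Theta L^{-1}$ exceed $1/2$. With $\theta=1/2$ and $V=L\tilde VL^T$, equation (6) becomes

$$\Theta\tilde V+\tilde V\Theta-\tilde V=\Theta^2-\tfrac12\Theta(I-\Lambda^2)=\Lambda\Theta^2.$$

Its solution is $\tilde V=\Theta^2$, and then $\mathrm{tr}(WV)=\mathrm{tr}\,\Theta$. □

## IV. A Panel of Experts

One node polls $m$ experts and wants the unweighted average of their mean opinions $b_e$. Thus $d=1$, $h_e(x)=b_e-x$ and $r_e=b_e-x^*$. With independent noises of variances $\sigma_e^2$,

$$V_0=\frac1{m^2}\sum_e\frac{\sigma_e^2}{p_e},\qquad V_1=V_0+\frac1{m^2}\sum_e\frac{1-p_e}{p_e}\,r_e^2 .$$

**Case 1: Counts.** The scheme of [3] with $a(k)=1/(mk)$ attains $V_1$. By Theorem 2, no count rule is both regular and better on a set of $p$ of positive measure. By Theorem 3, knowing $p$ improves the mean square error by a factor less than $4$, and the factor tends to $4$ as $V_0/V_1\to0$. Both optima grow without bound as the experts' disagreement increases, while $V_0$ stays fixed.

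**Case 2: Waiting times.** The restriction to counts is essential. Following an idea used in [13], weight each poll by the time elapsed since the previous poll of that link. Let $\tau_e(n)$ be the last polling time of $e$ up to $n$, or $0$ if there is none. A polled link gets step size

$$\frac{\tau_e(n)-\tau_e(n-1)}{\sum_f\tau_f(n)}.$$

After the first poll, $x_n$ is the correspondingly weighted average of all readings. Since $\sum_er_e=0$, its mean square error given the polling is

$$\frac{\big(\sum_e(n-\tau_e(n))r_e\big)^2+\sum_e\sigma_e^2\sum_{k\le n}(\tau_e(k)-\tau_e(k-1))^2}{\big(\sum_e\tau_e(n)\big)^2}.$$

This ratio is bounded, and $n-\tau_e(n)$ has geometric tails. We may therefore replace the denominator by $m^2n^2$ when computing its mean to first order. The first term of the numerator has bounded mean, and the inner sum has mean asymptotic to $n(2-p_e)/p_e$. Hence

$$n\mathbb E_p\,y_n^2\to\frac1{m^2}\sum_e\frac{(2-p_e)\sigma_e^2}{p_e}\le2V_0,$$

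whatever the disagreement.

For $b=(0,1)$, $p=(1/2,1/20)$ and $\sigma_1=\sigma_2=0.1$, these formulas give:

| Scheme | Coefficient of $1/n$ |
|---|---|
| Best regular count rule, $p$ unknown | 1.305 |
| Best regular count rule, $p$ known | 0.474 |
| Waiting-time step sizes | 0.105 |
| One sample mean per link | 0.055 |

## V. Remarks

1) The null set in Theorem 2 cannot be removed. If $\Delta\ne0$, the rule of Theorem 3 has $\mathcal R(V_1^{-1})=\mathrm{tr}\,\Theta^2<d$ at the $p$ and $b$ to which it is tuned.

2) The agreement of $\theta=0$ and $\theta=1$ in (6) is a discrete counterpart of a classical fact: if $W_t$ is a Brownian motion, so is $W_t-\int_0^tW_s\,ds/s$ (see [14]).

3) Several devices in Lemma 2 have precedents. Testing against a score is the method of the van Trees inequality [4]. Entropy balances give performance limits in feedback control [8]. Combining forward and backward conditioning is in the spirit of [7], and the forward half of (11) is the argument of [10]. Almost-everywhere bounds on cumulative risk appear in [9].

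## VI. Conclusions

For affine drifts under i.i.d. polling, the harmonic version of the scheme of [3], with a fixed matrix gain, is optimal among regular count rules in the sense of Theorem 2. Counting removes the sampling bias but leaves a sampling variance, which knowledge of the polling probabilities reduces only in part. Since affine drifts are Lipschitz, the same obstruction applies to any guarantee for the general model of [3].

Two questions remain. For $d>1$, our bounds concern specific quadratic norms. They show that $V_1$ and $L\Theta^2L^T$ cannot be improved in the positive semidefinite order in their respective settings, but not that every attainable covariance dominates them. Also, we have treated only the iterates of (1). Momentum and iterate averaging carry additional state, and it would be interesting to know how the optimal error falls towards $V_0$ as the amount of such state grows.
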